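# Relaxation under strong banded random perturbations: a one-fifth power law and a sharp threshold for the Painlevé edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random matrix theory of perturbed relaxation, a banded perturbation acts through a response function $g(t)$, the Fourier transform of the strength function determined by Wigner's nonlinear integral equation. For even band profiles with a finite fourth moment, we determine $g(t)$ at strong coupling $\lambda$, with an exponentially decaying error bound valid at all times. The result depends only on the total weight and the root-mean-square width of the profile, and is expressed through the tritronquée solution of Painlevé I. The best decay rate with a fixed prefactor grows as $\lambda^{1/5}$, whereas the golden rule gives $\lambda^2$. For profiles smoothed with a Gaussian, the same law holds for the exact exponent at $t\to\infty$. For wide, strongly coupled complex Gaussian band matrices with equidistant unperturbed levels, we prove that the edge of the locally averaged strength function converges in mean to the Painlevé law if and only if the ergodicity parameter of Casati, Chirikov, Guarneri and Izrailev diverges.

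## I. Introduction

How fast does a perturbation erase the memory of the unperturbed motion? Fermi's golden rule answers this when the perturbation is weak compared with the energy range over which it couples levels. A perturbation of a many-body system can violate this condition and still be thermodynamically negligible, so an answer is also needed in the opposite regime.

Dabelow and Reimann [1,2] model the perturbation by a banded random matrix. They reduce its effect to one function $g(t)$, governed by a nonlinear integral equation that goes back to Wigner [3] (Sec. II). The aim of Ref. [1] is to solve this equation and to find out what is universal in its solution. It argues that $g(t)$ is essentially fixed by the height and the area of the band profile. It also argues that the golden rule governs the late decay at every coupling (see also [4]).

We solve the equation at strong coupling for all even profiles with a finite fourth moment. The results are stated in Sec. III and proved in Secs. IV–VI.

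Our first result is an explicit asymptotic form of $g(t)$, with an error bound for all times. Two parameters do suffice, but they are the area and the root-mean-square width of the profile. The best decay rate with a fixed prefactor is proportional to $\lambda^{1/5}$, and its coefficient is set by the poles of a Painlevé transcendent. For Gaussian-smoothed profiles this is also the exact long-time exponent, so the golden rule is never restored.

Our second result concerns actual matrices, with complex Gaussian entries and equidistant unperturbed levels. The decay just described originates at the edges of the strength function. We find the exact condition under which these edges, averaged over neighboring unperturbed states of one matrix, converge in mean to the prediction of Wigner's equation.

That Painlevé I appears at these edges was found formally by Silvestrov [5]. This and other earlier work is discussed in Sec. VII.

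## II. Framework

Let $H=H_0+\lambda V$, where $H_0$ has level spacing $\varepsilon$. In the eigenbasis of $H_0$, the entries of $V$ are independent and centered, with variances $\sigma^2(E_m^0-E_n^0)$. Put $f:=\lambda^2\sigma^2/\varepsilon$. The prediction of Refs. [1,2] for an observable $O$ is

$$\langle O\rangle_{\rho(t)}=\langle O\rangle_{\bar\rho}+|g(t)|^2\{\langle O\rangle_{\rho_0(t)}-\langle O\rangle_{\bar\rho}\},\tag{1}$$

where $\rho_0(t)$ is the unperturbed evolution and $\bar\rho$ the time-averaged perturbed state. We neither use nor prove (1). Our subject is $g$, which is defined by

$$G(z)\Big[z-\int G(z-x)f(x)\,dx\Big]=1,\qquad G(z)=\int\frac{\nu(dE)}{z-E},\qquad g(t)=\int e^{-iEt}\nu(dE).\tag{2}$$

Here $\operatorname{Im}z>0$, and the probability measure $\nu$ is the strength function. Introduce

$$v^2:=\int f(x)\,dx,\qquad w^2:=v^{-2}\int x^2f(x)\,dx,\qquad h:=w/v .\tag{3}$$

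The parameters of Ref. [1] are $\alpha=\sigma^2(0)/\varepsilon$ and $\Delta_v=\sigma^{-2}(0)\int_0^\infty\sigma^2$, so that $v=\lambda\sqrt{2\alpha\Delta_v}$. Strong coupling means $h\to0$.

We write $f(x)=v^2p(x/w)/w$ and call $p$ *admissible* if it is an even probability density with variance one and finite fourth moment. Its characteristic function is denoted by $\varphi$. From now on we use units with $v=1$. Then (2) becomes

$$G\,(z-PG)=1,\qquad PF(z):=\int F(z-hx)\,p(x)\,dx.\tag{4}$$

Since $G(z)=-i\int_0^\infty e^{izt}g(t)\,dt$, this is equivalent to

$$\dot g(t)=-\int_0^t g(t-s)\,g(s)\,\varphi(hs)\,ds,\qquad g(0)=1 .\tag{5}$$

The map $G\mapsto1/(z-PG)$ preserves Stieltjes transforms of probability measures. It is a contraction on functions bounded by $1/2$ in any half-plane $\operatorname{Im}z\ge T\ge3$. Hence $\nu$ exists, and $G$ is the only solution with such a bound.

For actual matrices we use Wigner's model on $\ell^2(\mathbb Z)$. Here $H_0|x\rangle=\varepsilon x|x\rangle$, $\lambda$ is absorbed into $V$, and $V$ is Hermitian, centered and Gaussian with

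$$\mathbb E\,V_{xx'}V_{k'k}=\delta_{xk}\,\delta_{x'k'}\,S(x-x').$$

The profile $S$ is a symmetric probability distribution on $\mathbb Z$ with variance $b^2$. For a fixed $K\geq1$ we assume

$$S\le K/b,\qquad S(x)=0\ \text{ for }|x|>Kb,\qquad S(x)\ge\frac1{Kb}\ \text{ for }|x|\le b/K.\tag{6}$$

Thus $b$ is the band width counted in levels, and $h=\varepsilon b$. Since the entries of $V$ grow at most logarithmically, $H$ is almost surely self-adjoint. For a finite interval $J\subset\mathbb Z$, the response function and the strength function of one matrix are given by

$$g_J(t):=\frac1{|J|}\sum_{x\in J}\langle x|e^{iH_0t}e^{-iHt}|x\rangle=\int e^{-iEt}\,\nu_J(dE).\tag{7}$$

## III. Main results

Let $y_{\rm t}$ be the tritronquée solution of $y_{\rm t}''=6y_{\rm t}^2+z$ with $y_{\rm t}=i\sqrt{z/6}\,[1+O(z^{-5/2})]$ as $z\to+\infty$. Set $y(\xi):=\sqrt6\,e^{-2\pi i/5}y_{\rm t}(e^{-\pi i/5}\xi)$. Then

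$$y''=\sqrt6\,(y^2-\xi),\qquad y(\xi)=\sqrt\xi\,[1+O(|\xi|^{-5/2})].\tag{8}$$

The asymptotics holds uniformly in closed subsectors of $-2\pi/5<\arg\xi<6\pi/5$ [6], and may therefore be differentiated. The function $y$ is meromorphic and has poles $\xi_j$, each with principal part $\sqrt6\,(\xi-\xi_j)^{-2}$. By the theorem of Costin, Huang and Tanveer [7], there is no pole in the closure of that sector or in $|\xi|<37/20$. We can thus define

$$c_*:=\min_j|\operatorname{Im}\xi_j|>0,\qquad \varrho:=\frac1\pi\operatorname{Im}y\ \text{ on }\mathbb R,\qquad \kappa:=(3/2)^{1/5}h^{4/5}.\tag{9}$$

The numerical position $2.384\,e^{-3\pi i/5}$ of the first pole [6] indicates $c_*\approx2.27$. No proof uses this value.

The formal solution $\sum_n a_n\xi^{(1-5n)/2}$ of (8) has $a_0=1$ and, for $n\ge1$,

$$\sum_{k=0}^na_ka_{n-k}=\frac{25(n-1)^2-1}{4\sqrt6}\,a_{n-1}.\tag{10}$$

The universal function of our problem is

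$$\Psi(\sigma):=-\sum_{n\ge0}\frac{a_n\,\sigma^{(5n-3)/2}}{\Gamma\big(\frac{5n-1}2\big)}=\frac{\sigma^{-3/2}}{2\sqrt\pi}+\frac{\sigma}{8\sqrt6}+\dots\tag{11}$$

with principal powers. In Appendix A we show that the series converges for all $\sigma\neq0$, and that

$$\Psi(\sigma)=\int e^{\sigma\xi}\varrho(\xi)\,d\xi\qquad(\operatorname{Re}\sigma>0),\tag{12}$$

$$\tau^2\,\Psi(-i\tau)=\frac{i}{2\pi}\int e^{-i\tau\xi}y''(\xi)\,d\xi\qquad(\tau>0),\tag{13}$$

$$\Psi(-i\tau)=i\sqrt6\,\tau\sum_{\operatorname{Im}\xi_j=-c_*}e^{-i\tau\xi_j}+o(e^{-c_*\tau})\qquad(\tau\to\infty).\tag{14}$$

We measure the decay in two ways:

$$\Gamma_*:=\sup\{r:\ |g(t)|^2\le2e^{-rt}\text{ for all }t\ge0\},\qquad \Gamma_\infty:=-\limsup_{t\to\infty}\frac{\ln|g(t)|^2}{t}.$$

The prefactor 2 may be replaced by any constant larger than one.

**Theorem 1.** *Fix an admissible $p$ and $0<a<c_*$. The following holds as $h\to0$.*

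*(a) There is $C=C(p,a)$ such that, for small $h$ and all $t>0$,*

$$\Big|g(t)-2\kappa^{3/2}\operatorname{Re}\big[e^{-2it}\Psi(-i\kappa t)\big]\Big|\le C\big(t^{-2}+\kappa^2|\ln\kappa|^{1/2}\big)e^{-a\kappa t}.\tag{15}$$

*The response functions of two admissible profiles with the same $v$ and $w$ differ by $O(\kappa^2|\ln\kappa|^{1/2}e^{-a\kappa t})$, uniformly in $t\geq0$.*

*(b) The density of $\nu$ at $2+\kappa\xi$ is $\kappa^{1/2}\varrho(\xi)+O(\kappa)$, locally uniformly in $\xi$.*

*(c) $\Gamma_*=(2c_*+o(1))\,\kappa$.*

*(d) If $p$ is also entire with $\int|p(x+i\theta)|\,dx\le Ce^{C\theta^2}$, then $\Gamma_\infty=(2c_*+o(1))\,\kappa$.*

The hypothesis of (d) holds for any admissible profile after convolution with a Gaussian of arbitrarily small fixed width. In the original units the rate is

$$\Gamma_*\simeq2c_*(3/2)^{1/5}\,v^{1/5}w^{4/5}\ \propto\ \lambda^{1/5}.\tag{16}$$

For $1\ll t\ll1/\kappa$, the first term of (11) reproduces the known tail of $J_1(2t)/t$. Exponential decay takes over at $t\sim1/\kappa$.

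For actual matrices, the relevant quantity is $bh=\varepsilon b^2$. Up to a constant it is the ergodicity parameter of Ref. [8], the ratio of $b^2$ to the number of levels in the energy shell.

**Theorem 2.** *In the complex Gaussian model satisfying (6), let $b\to\infty$ and $h=\varepsilon b\to0$, and let $J$ be intervals with $|J|\ge b$.*

*(a) If $bh\to\infty$, then for every $\xi\in\mathbb R$ and every $\chi\in C_c^\infty(0,\infty)$,*

$$\kappa^{-3/2}\,\nu_J([2+\kappa\xi,\infty))\to\int_\xi^\infty\varrho(\xi')\,d\xi',\tag{17}$$

$$\kappa^{-3/2}\int\chi(\tau)\,e^{2i\tau/\kappa}g_J(\tau/\kappa)\,d\tau\to\int\chi(\tau)\,\Psi(-i\tau)\,d\tau .\tag{18}$$

*Both limits hold in $L^1$, and hence in probability.*

*(b) If $bh\not\to\infty$, then (17) fails for some $\xi$, even after taking the ensemble average.*

## IV. Solution of the integral equation

We construct an approximate solution of (4) on the half-plane $\Pi:=\{\operatorname{Im}z>-a\kappa\}$, which reaches below the real axis, and then correct it. In this section $h$ is small, constants depend only on $p$ and $a$, and $\|\cdot\|$ is the $L^2$ norm on a horizontal line.

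Put $Q:=1-P$ and $\delta:=h^2/2=\kappa^{5/2}/\sqrt6$. The operator $P$ is the Fourier multiplier $\varphi(ht)$. Because $p$ is an even density, there is $c>0$ with

$$-1+c\le\varphi(u)\le1-c\min(1,u^2).\tag{19}$$

For a multiplication operator $\chi$ and smooth $F$, Taylor's formula gives

$$\|QF\|\le\delta\|F''\|,\qquad\|QF+\delta F''\|\lesssim h^4\|F''''\|,\qquad\|[Q,\chi]\|\le h\|\chi'\|_\infty.\tag{20}$$

The first two bounds also hold in the supremum norm.

### A. Approximate solution

Define $e_+(z):=\kappa^{1/2}y((z-2)/\kappa)$ and $e_-(z):=i\,\overline{e_+(-\bar z)}$. They are holomorphic on $\overline\Pi$ and replace $\sqrt{z-2}$ and $\sqrt{z+2}$. By (8),

$$z-2=e_+^2-\delta e_+'',\qquad z+2=e_-^2-i\delta e_-''.\tag{21}$$

Let $d_\pm:=\kappa+|z\mp2|$ and $d:=\min(d_+,d_-)$. Then $|e_\pm^{(j)}|\lesssim d_\pm^{1/2-j}$. When $d_\pm/\kappa$ is large, $e_\pm=\sqrt{z\mp2}\,[1+O(\delta d_\pm^{-5/2})]$. All bounds of this subsection also hold for slightly larger $a$. By Cauchy's formula, each further derivative therefore costs at most a factor $1/\kappa$.

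Set

$$R:=e_+e_-,\qquad A:=\frac2{z+R},\qquad D:=z^2-4-R^2.$$

Since $R=\sqrt{z^2-4}+O(\kappa^{1/2})$, we have $|A|\asymp(1+|z|)^{-1}$. Direct computation gives

$$2A=z-R-\tfrac12AD,\qquad A(z-A)-1=\tfrac14A^2D.\tag{22}$$

Multiplying the two equations (21) yields $D=-\delta(e_+''e_-^2+ie_-''e_+^2)+i\delta^2e_+''e_-''$. Hence $|AD|\lesssim\delta d^{-3/2}\lesssim\kappa$.

For $|z-2|\le1$ we have $e_-=2+O(d)$ and $A=1+O(d^{1/2})$. For $|z+2|\le1$ we have $e_+=2i+O(d)$ and $A=-1+O(d^{1/2})$. At infinity, $R''=O(|z|^{-3})$. It follows that, on $\overline\Pi$,

$$\tfrac14AD=-\delta\,(e_+''+ie_-'')+O(\delta/d),\tag{23}$$

$$A''=-(e_+''+ie_-'')+O\big(\min(d^{-1/2},d^{-3/2})+\kappa^{1/2}d^{-3/2}\big).\tag{24}$$

The remainder in (24) is $O(1/d)$. So the leading terms cancel in the residual

$$\mathcal R:=A(z-PA)-1=A\big(\tfrac14AD-\delta A''\big)+A\,(QA+\delta A'').$$

Let $\|F\|_*:=\sum_{j=0}^2\kappa^j\|F^{(j)}\|$. On every horizontal line in $\overline\Pi$ we have $\|1/d\|\lesssim\kappa^{-1/2}$ and $\|A''''\|\lesssim\kappa^{-3}$. Thus

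$$\|\mathcal R\|_*\lesssim\delta\kappa^{-1/2}+h^4\kappa^{-3}\lesssim\kappa^2.\tag{25}$$

We also note the Sobolev inequalities

$$\|F\|_\infty\lesssim\kappa^{-1/2}\|F\|_*,\qquad\|F_1F_2\|_*\lesssim\kappa^{-1/2}\|F_1\|_*\|F_2\|_*.\tag{26}$$

### B. Stability

The function $A+u$ solves (4) exactly when

$$Lu=u\,Pu-\mathcal R,\qquad L:=(z-PA)-AP=B+AQ.\tag{27}$$

Here $B:=z-2A+QA=R+O(\kappa)$, by (20), (22) and (24). Let $\mathcal H$ be the Hardy space $H^2(\Pi)$, with norms taken on $\partial\Pi$.

**Lemma 1.** *For small $h$, the operator $L$ maps $\{u\in\mathcal H:zu\in\mathcal H\}$ bijectively onto $\mathcal H$, and $\|u\|\lesssim\kappa^{-1/2}\|Lu\|$.*

*Proof.* The function $z-PA=(1+\mathcal R)/A$ has modulus $\asymp1+|z|$, so multiplication by it is such a bijection. The operator $AP$ is compact, since $A$ and $\varphi$ vanish at infinity. By the Fredholm alternative it suffices to prove the estimate.

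Suppose that $\|u\|=1$ and $\|Lu\|=o(\kappa^{1/2})$ along a sequence $h\to0$. Write $z=x-ia\kappa$ on $\partial\Pi$. Since $h=o(\kappa^{1/2})$, Eq. (20) gives $\|L\chi u\|=o(\kappa^{1/2})$ for every fixed smooth cutoff $\chi(x)$.

*The mass of $u$ concentrates at $\pm2$.* Let $m(x)$ be the boundary value from above of $(z-\sqrt{z^2-4})/2$. Then $L=m\,(m^{-2}-P)+o(1)$ in operator norm. For $|x|<2$, the number $m(x)^{-2}$ lies on the unit circle and differs from 1. For $|x|>2$ it exceeds 1. By (19), in both cases it lies outside the spectrum of $P$, which does not depend on $h$.

Freezing the coefficient $m$, we find $\|\chi u\|\lesssim\|L\chi u\|\to0$ for cutoffs supported close enough to any given $x\ne\pm2$, or to infinity. The reflection $u\mapsto\overline{u(-\bar z)}$ anticommutes with $L$. We may therefore assume that $u_+:=\chi u$ has norm at least $1/2$, where $\chi$ equals one near $x=2$ and has small support.

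*The mass concentrates on the scale $\kappa$.* On that support,

$$B/A=2\sqrt{x-2+i0}\,\big[1+O(|x-2|^{1/2})\big]+O(\kappa^{1/2}).$$

Hence $\operatorname{Re}(e^{-i\pi/4}B/A)\ge c|x-2|^{1/2}-C\kappa^{1/2}$. Taking the real part of $e^{-i\pi/4}\langle u_+,A^{-1}Lu_+\rangle$ gives

$$\langle u_+,Qu_+\rangle+\int|x-2|^{1/2}|u_+|^2dx\lesssim\kappa^{1/2}.$$

Pass to the variable $\xi=(z-2)/\kappa$, rescaling functions unitarily. By (19), the multiplier of $\kappa^{-1/2}Q$ at the frequency $\tau$ dual to $\xi$ is at least $c\min(\tau^2,\kappa^{-1/2})$. The rescaled $u_+$ are thus tight in position and in frequency. By the Kolmogorov–Riesz theorem, a subsequence converges strongly. Consequently, the rescaled $u$ have a nonzero weak limit $U$ in the Hardy space of $\operatorname{Im}\xi>-a$.

*The limit must vanish.* Inside the half-plane the convergence is locally uniform, and all derivatives are uniformly bounded on each horizontal line. There, $\kappa^{-1/2}Q$ tends to $-\partial_\xi^2/\sqrt6$ and $\kappa^{-1/2}B/A$ tends to $2y$. Hence $U''=2\sqrt6\,yU$.

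On a line $\operatorname{Im}\xi=T>0$, the functions $U,U',U''$ are square integrable. Therefore

$$\int|U'|^2+2\sqrt6\int y\,|U|^2=0.$$

For large $T$, Eq. (8) gives $\operatorname{Re}(e^{-i\pi/4}y)>0$ on the whole line. This forces $U=0$, a contradiction. ∎

### C. Proof of Theorem 1(a) and (b)

For $j=1,2$ we have $\kappa^j(|A^{(j)}|+|B^{(j)}|)\lesssim\kappa^{1/2}$. Differentiating $Lu=F$ twice, by means of difference quotients, upgrades Lemma 1 to $\|L^{-1}F\|_*\lesssim\kappa^{-1/2}\|F\|_*$.

By (25) and (26), the map $u\mapsto L^{-1}(uPu-\mathcal R)$ preserves a ball $\|u\|_*\le C\kappa^{3/2}$ and has Lipschitz constant $O(\kappa^{1/2})$ there. Its fixed point satisfies $\|u\|_\infty\lesssim\kappa$. By the uniqueness noted in Sec. II, $A+u$ is the analytic continuation of $G$ to $\Pi$. In particular, (22) gives $G(2+\kappa\xi)=1-\kappa^{1/2}y(\xi)+O(\kappa)$, which proves (b).

From (20) and (27) we get $\|Bu\|\lesssim\kappa^2+\delta\|u''\|\lesssim\kappa^2$. The weight $\omega:=(d_+d_-)^{1/2}$ satisfies $\omega\lesssim|B|+\kappa^{1/2}$. Hence

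$$\|u\|_{L^1(\partial\Pi)}\le\|\omega u\|\,\|1/\omega\|\lesssim\kappa^2|\ln\kappa|^{1/2}.$$

We invert the Laplace transform along $\partial\Pi$ and integrate the part containing $A$ twice by parts:

$$g(t)=-\frac{i}{2\pi t^2}\int_{\partial\Pi}e^{-izt}A''(z)\,dz+O\big(\kappa^2|\ln\kappa|^{1/2}e^{-a\kappa t}\big).$$

Since $A$ depends only on $h$, the second claim of (a) follows. The remainder in (24) has bounded $L^1$ norm and contributes $O(t^{-2}e^{-a\kappa t})$. By (13), the term $e_+''$ contributes $\kappa^{3/2}e^{-2it}\Psi(-i\kappa t)$. The term $ie_-''$ contributes the complex conjugate. This proves (15). ∎

## V. Long-time properties of $g(t)$

### A. Decay with a fixed prefactor

By (11) and (14), $|\Psi(-i\tau)|\lesssim\tau^{-3/2}e^{-a\tau}$. So (15) gives $|g(t)|\le e^{-a\kappa t}$ for $t\ge t_0$, with $t_0$ independent of small $h$. Since $|g|\le1$, both $\Gamma_*$ and $\Gamma_\infty$ are at least $2a\kappa$ for small $h$.

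Conversely, let $a'>c_*$. Choose $k$ with $k(a'-c_*)>3/2$, and then $a$ with $k(c_*-a)<1/4$. The finite sum $\sum e^{-i\tau\operatorname{Re}\xi_j}$ arising in (14) has distinct frequencies. It therefore has modulus at least $1/2$ somewhere in every interval of a sufficiently large fixed length.

Pick such a point $\tau=k|\ln\kappa|+O(1)$, and shift $t=\tau/\kappa$ by at most $\pi$ to align the phase of $e^{-2it}$. The main term in (15) is then at least $c\kappa^{3/2}e^{-c_*\tau}$. The error is smaller by a factor $O(\kappa^{1/4}|\ln\kappa|^{1/2})$. Thus

$$\sup_{t\geq0}\,|g(t)|\,e^{a'\kappa t}\to\infty\quad\text{as }h\to0,\qquad\text{for every }a'>c_*.\tag{28}$$

This proves Theorem 1(c). ∎

### B. The exact exponent

For Theorem 1(d) we must also exclude faster decay with a large, $h$-dependent prefactor. Suppose that $|g(t)|\le C_he^{-a_2\kappa t}$ along a sequence $h\to0$, with $a_2>c_*$. Then $G$ is holomorphic and solves (4) for $\operatorname{Im}z>-a_2\kappa$. It tends to zero at infinity in every smaller closed half-plane.

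Fix $a_1\in(c_*,a_2)$. We claim that $|G|\le2$ on $\operatorname{Im}z\ge-a_1\kappa$ for small $h$. By Sec. IV, $|G|\le1+o(1)$ on $\operatorname{Im}z\ge0$. If the claim fails, there is thus a point $z_1$ with

$$-a_1\kappa\le\operatorname{Im}z_1<0,\qquad|G(z_1)|=2,\qquad|G|\le2\ \text{ on }\operatorname{Im}z\ge\operatorname{Im}z_1.$$

By (4), $|z_1|\le5/2$. Take any $z_h$ on the vertical segment from $z_1$ to the real axis, and consider

$$F_h(\zeta):=z_h+h\zeta-\int G(z_h+hx)\,p(\zeta-x)\,dx .$$

These functions are entire and uniformly bounded by $Ce^{C|\zeta|^2}$. For $\operatorname{Im}\zeta>-(a_2-a_1)\kappa/h$ they equal $1/G(z_h+h\zeta)$ and have no zeros. For $\operatorname{Im}\zeta\ge0$ they satisfy $1/2\le|F_h|\le5+h|\zeta|$.

Since $\kappa/h\to\infty$, the theorems of Hurwitz and Hadamard show that every limit of the $F_h$ is the exponential of a polynomial. The real part of this polynomial is bounded on a half-plane, so the polynomial is constant. Consequently $QG(z_h)\to0$.

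Equation (4) now gives $G+1/G=\operatorname{Re}z_1+o(1)$, uniformly on the segment. So $|G|$ stays within $o(1)$ of at most two values there. But by continuity it takes every value in $[3/2,2]$. This contradiction proves the claim.

On $\operatorname{Im}z=-a_1\kappa$ we now have $|G|\le2$ and $1/G=z+O(1)$. Hence $G-(z+i)^{-1}$ has bounded $L^1$ norm on this line. Inversion gives $|g(t)|\le Ce^{-a_1\kappa t}$ with $C$ independent of $h$, contradicting (28). ∎

## VI. Individual perturbations

We prove Theorem 2 in imaginary time, where all Wick contractions are nonnegative.

### A. Expansion in trees

Let $Z_x(s):=\langle x|e^{sH}|x\rangle$ for $s>0$, and $\bar Z:=\mathbb EZ_0$. A translation by $x$ changes the law of $H$ only by adding $\varepsilon x$. Hence $\mathbb EZ_x(s)=e^{\varepsilon xs}\bar Z(s)$, and $\bar Z(s)=\mathbb E\int e^{sE}\nu_J(dE)$.

The $k$th term of the Dyson series of $Z_x(s)$ has $L^2$ norm at most $C^kk^{k/2}/k!$, with $C$ depending on $x,s,b,\varepsilon$. The same bound holds for finite truncations of $H$. This justifies the series and the termwise operations below.

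In order $2n$, the series for $Z_0$ runs over paths $0=x_0,x_1,\dots,x_{2n}=0$. A path carries the product of its matrix elements and the factor $s^{2n}/(2n)!$. It also carries the average of $e^Y$, where $Y:=\varepsilon\sum_it_ix_i$ and $(t_0,\dots,t_{2n})$ is uniform on the simplex $\sum t_i=s$.

Each Wick pairing glues the path into a rooted orientable one-face map with $n$ edges. Its vertices carry labels in $\mathbb Z$, and each edge contributes $S$ of its label difference. The average of $e^Y$ depends only on how often each label occurs along the path. The whole weight therefore depends only on the underlying labeled, vertex-rooted graph.

We use the following theorem of Chapuy, Féray and Fusy [9, Theorem 5]. Take $2^{n+1}$ copies of the rooted one-face maps with $n$ edges and genus $q$. They are in bijection with the plane trees with $n$ edges equipped with a permutation of the vertices having $n+1-2q$ cycles, each of odd length and each carrying a sign. Merging the vertices in each cycle gives the vertex-rooted graph of the map.

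Now choose a uniform plane tree with $n$ edges. Give its root the label 0 and its edges independent label increments $\zeta_e$ with law $S$. Let $x_0,\dots,x_{2n}$ be the labels along its contour. Let $N_q$ count the label-preserving permutations of the vertices with $n+1-2q$ cycles, all odd. Summing over the signs gives the exact formula

$$\bar Z(s)=\sum_{n\ge0}\beta_n(s)\sum_{q\le n/2}W_q(n,s),\qquad\beta_n(s):=\frac{s^{2n}}{n!\,(n+1)!},\qquad W_q:=4^{-q}\,\mathbb E[e^YN_q].\tag{29}$$

We can write $Y=\varepsilon\sum_eT_e\zeta_e$, where $T_e\le s$ is the time spent in the subtree beyond the edge $e$. With $\Lambda(T):=\sum_xS(x)e^{\varepsilon Tx}$, this gives $W_0=\mathbb E\prod_e\Lambda(T_e)$.

Let $Z_{\rm p}:=\sum_n\beta_nW_0$ be the planar part. Cutting a tree at its first edge gives

$$Z_{\rm p}'=(\Lambda Z_{\rm p})*Z_{\rm p},\tag{30}$$

where $*$ is convolution on $[0,s]$. Since $\Lambda\ge1$,

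$$Z_{\rm p}\ge Z_{\rm sc}:=\sum_n\beta_n=I_1(2s)/s .$$

We have $Z_{\rm sc}(s)\asymp e^{2s}(1+s)^{-3/2}$ and $\int_0^\infty e^{-2s}Z_{\rm sc}\,ds=1$. For large $s$, the weights $\beta_n/Z_{\rm sc}$ concentrate at $n/s=1$.

The next lemma is proved in Appendix B. We write $\mathrm{ht}$ for the height of the tree.

**Lemma 2.** *For large $b$, and with constants depending only on $K$:*

*(i) If $hs\le1$, then $W_q(n,s)\le\Theta\,(Cn^{5/2}/b^2)^q/\sqrt{q!}$, where $\Theta^3:=\mathbb E\exp(Ch^2s^2\,\mathrm{ht})$.*

*(ii) $W_1(n,s)\ge c\,n^{5/2}/b^2$ for all $n\ge n_0$.*

### B. The ensemble average

Fix $\sigma_0$ and let $s\le\sigma_0\min(\kappa^{-1},b^{4/5})$. Eventually $hs\le1$ and $s\le b$. We claim that, with constants depending on $\sigma_0$ and $K$,

$$Z_{\rm p}\lesssim Z_{\rm sc},\qquad0\le\bar Z-Z_{\rm p}\lesssim\frac{(1+s)^{5/2}}{b^2}\,Z_{\rm sc}.\tag{31}$$

The height of a uniform plane tree satisfies $\mathbb P(\mathrm{ht}\ge r)\le Ce^{-cr^2/n}$ [10]. For $n\le K_1(1+s)$, both $h^2s^2\sqrt n$ and $n^{5/2}/b^2$ are bounded. So $\Theta\lesssim1$, and these terms obey (31) by Lemma 2(i).

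For larger $n$ we use $\Theta\le C^n$, $n^q/q!\le e^n$, $q\le n/2$ and $\beta_n\le(es/n)^{2n}$. They give

$$\beta_n\Big(W_0+b^2\sum_{q\ge1}W_q\Big)\le\Big[\frac{Cs^2}{n^2}\Big(1+\frac nb\Big)\Big]^n\le2^{-n}$$

if $K_1$ is large. This proves (31).

Next we identify the planar part. For $s=\sigma/\kappa$ with $\sigma>0$ fixed,

$$\kappa^{-3/2}e^{-2s}Z_{\rm p}(s)\to\Psi(\sigma).\tag{32}$$

To see this, first replace $\Lambda(T)$ by $e^{h^2T^2/2}$. The bound $Z_{\rm p}\lesssim Z_{\rm sc}$ for $s\le\sigma_0/\kappa$ holds with the same proof. Now $Z_{\rm p}$ is entire, and by (30), $Z_{\rm p}(-it)$ solves the Volterra equation (5) with Gaussian $p$. Hence $Z_{\rm p}(s)=\int e^{sE}\nu(dE)$.

Theorem 1(b) gives local convergence of the rescaled density, and the bounds at $\sigma/2$ and $2\sigma$ control the two tails. With (12), this proves (32) locally uniformly in $\sigma$. For the actual profile, $\ln\Lambda(T)=(1+o(1))h^2T^2/2$ uniformly in $T\le s$, because $hs\to0$. Since $Z_{\rm p}$ increases with $\Lambda$, Eq. (32) follows by comparison.

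Define the rescaled Laplace transform

$$\mathcal L_J(\sigma):=\kappa^{-3/2}\int e^{\sigma(E-2)/\kappa}\,\nu_J(dE).$$

If $bh\to\infty$, then $\kappa^{-5/2}b^{-2}\asymp(bh)^{-2}\to0$. So (31) and (32) give $\mathbb E\mathcal L_J(\sigma)\to\Psi(\sigma)$. By the continuity theorem for Laplace transforms, (17) holds for the ensemble average.

### C. Typicality

Gaussian integration by parts in $\bar Z'=\sum_x\mathbb E\,V_{0x}\langle x|e^{sH}|0\rangle$ gives

$$\bar Z'=(\Lambda\bar Z)*\bar Z+\mathcal C,\qquad\mathcal C(s):=\sum_xS(x)\int_0^s\operatorname{Cov}\big(Z_x(u),Z_0(s-u)\big)\,du .$$

Each covariance is a sum of connected Wick pairings and is therefore nonnegative. Put $\Delta:=\bar Z-Z_{\rm p}\geq0$. Subtracting (30) and using $\Lambda\ge1$ and $\bar Z\ge Z_{\rm p}\ge Z_{\rm sc}$, we obtain

$$\mathcal C\le\Delta'-2Z_{\rm sc}*\Delta .$$

Assume $bh\to\infty$ and $1\le s_1\le\sigma_0/\kappa$. By (31), $e^{-2u}\Delta(u)\lesssim(1+u)/b^2$ for $u\le s_1$. We integrate against $e^{-2s}$. The normalization of $Z_{\rm sc}$ cancels the leading terms and leaves

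$$\int_0^{s_1}e^{-2s}\mathcal C\,ds\le e^{-2s_1}\Delta(s_1)+2\int_0^{s_1}e^{-2u}\Delta(u)\int_{s_1-u}^\infty e^{-2r}Z_{\rm sc}(r)\,dr\,du\lesssim\frac{s_1^{3/2}}{b^2}.\tag{33}$$

Suppose for the moment that $b/(3K)\le|J|\le b/K$. For $x,x'\in J$, Eq. (6) gives $1/|J|\lesssim S(x-x')$, and $e^{\varepsilon|x-x'|s}$ is bounded for $s\lesssim1/\kappa$. Translation covariance, positivity and (33) then yield, for fixed $0<\sigma_1<\sigma_2$,

$$\operatorname{Var}\int_{\sigma_1}^{\sigma_2}\mathcal L_J\,d\sigma\lesssim\frac1\kappa\int_0^{2\sigma_2/\kappa}e^{-2s}\mathcal C\,ds\lesssim\frac1{(bh)^2}.\tag{34}$$

Every $J$ with $|J|\ge b$ splits into such intervals, so (34) holds for it by the triangle inequality.

Thus every subsequence has a further subsequence along which, almost surely, the integrals of $\mathcal L_J$ over all rational intervals converge to those of $\Psi$. The functions $\mathcal L_J$ are convex, so they then converge pointwise. The continuity theorem gives (17) in probability. The variables in (17) are nonnegative and their means converge, so the convergence holds in $L^1$.

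Finally, the left side of (18) is the integral of a Schwartz function of $\xi$ against the rescaled $\nu_J$. Markov's inequality and (31), used at $s=1/[\kappa(1+|\xi|)]$, bound the mean of the left side of (17) by $C(1+|\xi|)^{3/2}$. Integration by parts and dominated convergence now give (18), with the limit identified by (12). This proves Theorem 2(a). ∎

### D. Sharpness of the threshold

By Lemma 2(ii), for all large $s$,

$$\bar Z(s)\ge Z_{\rm p}(s)+c\,s^{5/2}b^{-2}Z_{\rm sc}(s).\tag{35}$$

Suppose that $bh\to\ell<\infty$ along a subsequence, and that the averaged version of (17) holds for all $\xi$.

If $\ell>0$, then (31) bounds $\mathbb E\mathcal L_J(\sigma)$ for every $\sigma$. So (17) implies $\mathbb E\mathcal L_J(\sigma)\to\Psi(\sigma)$. But (32) and (35) give the lower limit $\Psi(\sigma)+c\sigma/\ell^2$, a contradiction.

If $\ell=0$, rescale $\mathbb E\nu_J$ with $\eta:=b^{-4/5}\gg\kappa$ in place of $\kappa$. By (31) and (35), its Laplace transform is asymptotically bounded for each $\sigma$, and is at least $c\sigma$. By (17), the rescaled mass of $[0,\infty)$ is $O((\kappa/\eta)^{3/2})\to0$. The Cauchy–Schwarz inequality and the bound at $2\sigma$ show that this half-line contributes nothing in the limit. The transform at any $\sigma\ge1$ is then asymptotically at most its value at 1. This contradicts the lower bound $c\sigma$ for large $\sigma$, and proves Theorem 2(b). ∎

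## VII. Comparison with related earlier works

### A. Relaxation theory

Reference [1] predicts the late-time rate $2\pi\alpha\lambda^2$ at every coupling. This is obtained by inserting an exponential into (5). That step treats $g(s)$ as exponential throughout the memory time $1/w$, which is not justified at strong coupling. Theorem 1(d) disproves the prediction for smoothed profiles at large $\lambda$. The closed approximation proposed in [1] has, at strong coupling, the $\lambda$-independent rate $4\Delta_v/\pi$. The true rate (16) lies between the two.

Nor do $\alpha$ and $\Delta_v$ determine the rate. The exponential and the step profile compared in [1] have $w=\sqrt2\,\Delta_v$ and $w=\Delta_v/\sqrt3$. Their rates $\Gamma_*$ therefore differ asymptotically by the factor $6^{2/5}\approx2.05$. These effects appear when $|g|^2$ is of order $\kappa^3$ or smaller. They are compatible with the good agreement that [1] finds on a linear scale.

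Erdős, Henheik, Reker and Riabov [11] proved golden-rule relaxation for Wigner perturbations in the weak-coupling limit. The recent eigenstate results of Ref. [12] also concern perturbations without a band structure. Equation (5) is Kraichnan's equation for a random oscillator [13]. Guionnet and Mazza [14] analyzed its version with the opposite sign, whose solutions grow. For the large-band limit at a fixed profile, see Shlyakhtenko [15].

### B. Spectral edges

Silvestrov [5] formally derived Painlevé I for the averaged Green function near the edge of a band matrix with slowly varying parameters. Theorems 1(b) and 2 prove this edge law for Wigner's model and determine its range of validity. The statements about decay need more than the edge limit. They rest on a controlled continuation of $G$ below the entire real axis, down to any depth short of the nearest pole.

For $H_0=0$, fluctuations round the edge on the scale $b^{-4/5}$. This was found by Silvestrov [16] and proved by Sodin [17] (see also [18]). Our threshold $bh\sim1$ is where that scale meets $\kappa$.

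Fyodorov and Le Doussal [19] recently obtained the tritronquée solution at the fluctuation-induced edge of a multichannel white-noise operator, and conjectured it for band matrices with $H_0=0$. Their mechanism differs from ours, in which the rounding comes from the slope of the unperturbed levels and is already present in the planar term. The description of genus by coinciding labels in a tree, used in (29), is due to Chapuy [20] and to Ref. [9].

## VIII. Conclusions

For even profiles with a finite fourth moment, the strong-coupling response is described by two parameters, $v$ and $w$, and one universal function $\Psi$. Its decay rate with a fixed prefactor is proportional to $v^{1/5}w^{4/5}$, and for Gaussian-smoothed profiles so is its exact long-time exponent. For complex Gaussian band matrices, the underlying edge law holds in mean exactly when the ergodicity parameter diverges.

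Our proofs do not cover heavy-tailed profiles such as a single Breit–Wigner function. Theorem 2 does not cover real or non-Gaussian entries, and it makes no statement about the ergodicity of single eigenvectors. Whether the law (16) survives the correlations present in few-body perturbations remains open.

## Appendix A: Properties of $\Psi$

Induction in (10) gives $|a_n|\le3^n(n-1)!^2$ for $n\ge1$. Since $\Gamma(\frac{5n-1}2)\ge c^n\,n!^{5/2}$, the series (11) converges.

For $\sigma=-i\tau$ with $\tau>0$, write

$$\mathcal T[F](\sigma):=\frac1{2\pi i}\int_{\operatorname{Im}\xi=1}e^{\sigma\xi}F(\xi)\,d\xi .$$

This is minus the inverse Laplace transform along that ray. It sends $\xi^{-r}$ to $-\sigma^{r-1}/\Gamma(r)$, and products to minus convolutions. The function $y_1:=y-\sqrt\xi$ is $O(|\xi|^{-2})$ for $\operatorname{Im}\xi\ge1$ and satisfies $2\sqrt\xi\,y_1=y''/\sqrt6-y_1^2$. So $k:=\mathcal T[y_1]$ is continuous and solves

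$$k=\frac1{2\sqrt{\pi\sigma}}*\Big[\frac1{\sqrt6}\Big(\frac{\sigma^{1/2}}{2\sqrt\pi}+\sigma^2k\Big)+k*k\Big].$$

By Gronwall's inequality, this Volterra equation has at most one continuous solution. By (10), the terms $n\ge1$ of (11) form such a solution. Hence $\mathcal T[y'']=\sigma^2\Psi$, which is (13).

Moving the contour in (13) slightly below $\operatorname{Im}\xi=-c_*$ crosses finitely many poles. Their residues give (14).

On the real axis, $\varrho''=2\sqrt6\,(\operatorname{Re}y)\,\varrho$. As $\xi\to+\infty$, we have $\operatorname{Re}y\to\infty$ and $\varrho\to0$. By the maximum principle, $\varrho$ decays faster than any exponential, and so do $\varrho''$ and $\varrho'$. At $-\infty$, $\varrho''=O(|\xi|^{-3/2})$.

Therefore $\sigma^2\int e^{\sigma\xi}\varrho=\int e^{\sigma\xi}\varrho''$ is holomorphic for $\operatorname{Re}\sigma>0$ and continuous up to the imaginary axis. At $\sigma=-i\tau$ the contribution of $\overline{y''}$ vanishes, since this function extends holomorphically to the lower half-plane. So the boundary values on that ray are $\sigma^2\Psi(\sigma)$. Uniqueness of analytic continuation gives (12).

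## Appendix B: Proof of Lemma 2

### 1. Upper bound

By (6), $\Lambda(T)\le e^{K^2h^2T^2/2}$. Also $\sum_eT_e^2\le s\sum_eT_e\le s^2\,\mathrm{ht}$. Hence

$$\prod_e\Lambda(T_e)\le\exp(K^2h^2s^2\,\mathrm{ht}/2).\tag{B1}$$

This settles $q=0$.

*Label coincidences.* Let $q\ge1$. Given the tree and the times, the weight $e^Y$ produces the factor $\prod_e\Lambda(T_e)$ and tilts each increment. The tilted increments remain independent. Since $hs\le1$, their laws are within a factor $e^{2K}$ of $S$.

By (6), their characteristic functions are bounded by $1-c\min(1,b^2\theta^2)$ on $[-\pi,\pi]$ and have squared $L^2$ norm $O(1/b)$. By Fourier inversion, a sum of $r\ge2$ such increments takes any given value with probability at most $C/(b\sqrt r)$. For $r=1$ this follows directly from (6).

Consider a permutation with $n+1-2q$ odd cycles, $k$ of them nontrivial. Then $1\le k\le q$, and it moves $j=2q+k$ vertices. List these as $u_1,\dots,u_j$ in depth-first order. Let $I$ be the set of the $2q$ indices $i$ for which $u_i$ is not first in its cycle.

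For $i\geq2$, let $r_i\ge1$ be the distance from $u_i$ to its last common ancestor with $u_{i-1}$. These $r_i$ edges lie on none of the ancestral lines of $u_1,\dots,u_{i-1}$. Revealing the ancestral lines in order shows that the permutation preserves the labels with tilted probability at most

$$(C/b)^{2q}\prod_{i\in I}r_i^{-1/2}.\tag{B2}$$

*Average over the tree.* Encode the tree by the $\pm1$ steps of its contour. Let $\ell_2,\dots,\ell_j$ be the gaps between the first-visit times of the $u_i$. Then $r_i$ is the height of the contour at the end of gap $i$ above its minimum during that gap. So $r_i\ge r_i'$, where $r_i'$ is the same quantity computed from the last $\lfloor\ell_i/2\rfloor$ steps only, and is set to 1 if it vanishes.

Append a down step and read the $2n+1$ steps cyclically. For fixed gaps, the sum over the first-visit time of $u_1$ is at most $2n+1$ times the average over a uniform cyclic starting point. By the cycle lemma, the steps read from such a point form a uniform arrangement of $n$ up steps and $n+1$ down steps.

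The $r_i'$ involve at most $n$ of these steps. By Stirling's formula, the joint law of any $n$ specified steps is at most $C$ times that of independent fair signs. For independent signs the $r_i'$ are independent, and the reflection principle bounds their point masses by $C\ell_i^{-1/2}$. Thus

$$\mathbb E\prod_{i\in I}(r_i')^{-3/4}\le C^q\prod_{i\in I}\ell_i^{-3/8}.$$

Hölder's inequality with exponents 3 and $3/2$ now bounds the mean of the product of (B1) and (B2) by $\Theta\,(C/b)^{2q}\prod_{i\in I}\ell_i^{-1/4}$.

*Summation.* Comparison with a Dirichlet integral gives

$$(2n+1)\sum_{\ell_2+\dots+\ell_j\le2n}\ \prod_{i\in I}\ell_i^{-1/4}\le\frac{C^q\,n^{j-q/2}}{\Gamma(j-q/2)} .$$

At most $2^jj!/k!$ permutations of $j$ points have $k$ cycles. Since $j\le3q$, we have $j!/\Gamma(j-q/2)\le C^qq^{q/2}$. Since $k\le q\le n$, we have $n^k/k!\le n^q/q!$. Altogether,

$$W_q\le\Theta\,\frac{C^qq^{q/2}\,n^{3q/2}}{b^{2q}}\sum_{k=1}^q\frac{n^k}{k!}\le\frac{\Theta}{\sqrt{q!}}\Big(\frac{Cn^{5/2}}{b^2}\Big)^q .$$

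### 2. Lower bound

Reversing the sign of all labels preserves $N_1$ and reverses $Y$. Hence $4W_1=\mathbb E[N_1\cosh Y]\ge\mathbb EN_1$. Moreover, $N_1$ is twice the number of unordered triples of vertices with equal labels.

The expected number of leaves is $(n+1)/2$. Call a leaf good if the label of its parent has modulus at most $K_2bn^{1/4}$. Given the tree, each label has variance at most $b^2\,\mathrm{ht}$, and $\mathbb E\,\mathrm{ht}\lesssim\sqrt n$. By Chebyshev's inequality, the expected number of good leaves is at least $n/4$ if $K_2$ is large.

Condition on the tree and on all labels except those of the leaves. The good leaves then take independent labels in a fixed interval $X$ with $|X|\asymp bn^{1/4}$, with point masses at most $K/b$. Let $\mu_x$ be the conditional expected number of good leaves with label $x$. The conditional expected number of ordered triples of distinct good leaves with label $x$ is at least $(\mu_x-2K/b)_+^3$. Jensen's inequality gives, for large $n$,

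$$3\,\mathbb EN_1\ge|X|\Big(\frac n{4|X|}-\frac{2K}b\Big)_+^3\ge\frac{c\,n^{5/2}}{b^2}.\qquad∎$$
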